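# Fractional internal models for scale-free nonlinear output agreement

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether dynamic diffusive couplings can reach exact output agreement with transients that do not grow with the network. The nodes are heterogeneous, nonlinear, globally Lipschitz and strictly incrementally passive, with common constants and passivity indices $\rho,\nu>0$. The disturbances are arbitrary continuous signals of known period. The answer is governed by the exponent $\alpha_*=\frac2\pi\arcsin(2\sqrt{\rho\nu})$. For every $0<\alpha<\alpha_*$, one linear internal model of fractional order $\alpha$, placed on all edges, achieves agreement at the rate $t^{-\alpha}$ on every connected graph. The node states, and the energy per period of the node inputs and outputs, obey a bound independent of the graph. The exponent is sharp among linear time-invariant couplings that are identical on all edges: any higher rate forces peaks that grow like a power of the number of nodes on binary trees. In particular, no such coupling of finite order is scale-free. A class of nodes without feedthrough is covered by adding derivative action, and the result is applied to routing in distribution networks with losses.

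## 1 Introduction

Passivity is attractive in cooperative control because it certifies a whole network from properties of its parts. Bürger and De Persis [1], building on Pavlov and Marconi [2], showed that this principle survives time-varying disturbances. Incrementally passive nodes reach output agreement on any connected graph if passive internal models on the edges can generate the required steady-state flows. Related designs and extensions appear in [3, 4, 5].

The certificate is an estimate of the total energy. If each of $n$ nodes is disturbed, this energy grows with $n$, and the estimate does not prevent it from concentrating on one node. For a tank that must not overflow, the local peak is what matters. We therefore ask whether one coupling can deliver exact agreement together with local peaks that are bounded independently of the graph.

Our contributions are the following. First, we show that the concentration really occurs. Every linear time-invariant coupling of finite order that achieves agreement under a sinusoid, and is used on all edges, produces peaks of size $n^c$ in some networks of strictly passive first-order nodes. The obstruction also applies to couplings of infinite order whose convergence rate exceeds an explicit power of time.

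Second, we show that the problem is solvable below that power. For periodic disturbances and uniformly Lipschitz, uniformly strictly incrementally passive nonlinear nodes, a fractional power of the repetitive controller achieves agreement with a graph-independent peak bound. It uses no communication, no model of the nodes and no information on the graph. Solvability of the regulator equations is a conclusion, and the steady-state flows may contain infinitely many harmonics. Together, the two results determine the critical exponent exactly.

Section 2 formulates the problem and gives the necessary conditions. The coupling and the main theorem are in Section 3. Nodes without feedthrough are treated in Section 4, earlier work is discussed in Section 5, and Section 6 deals with distribution networks.

**Notation.** The graph is finite, connected and undirected, with $n$ nodes and incidence matrix $B$. Graph matrices act blockwise on stacked vectors. For a period $T>0$, let $\mathcal H=L^2([0,T];\mathbb R^p)$. The $j$-th period of a signal $u$ is $u[j]=u(jT+\cdot)\in\mathcal H$. Both Euclidean and $L^2([0,T])$ norms are written $|\cdot|$. We set
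$$\|u\|_{\rm pk}=\sup_{j\ge0}|u[j]|,\qquad \|u\|_{\rm av}^2=\sup_{J\ge0}\frac1{J+1}\sum_{j=0}^J|u[j]|^2 .$$
The imaginary unit is $\mathrm i$, and $L^\dagger$ is the pseudo-inverse of $L$.

## 2 Problem formulation and necessary conditions

Node $i$ is the system
$$\dot x_i=f_i(x_i,u_i,w_i),\qquad y_i=h_i(x_i,u_i,w_i),\tag{1}$$
with $u_i,y_i\in\mathbb R^p$. The disturbance $w_i$ is continuous and $T$-periodic, and otherwise unknown. The coupling on edge $k$ has input $v_k$ and output $\lambda_k$. As in [1], the interconnection is
$$z=B^Ty,\qquad v=-z,\qquad u=B\lambda .\tag{2}$$

**Assumption 1.** There are positive constants $a,\ell,\rho,\nu$ with $4\rho\nu<1$, common to all nodes, such that the following holds. The maps $f_i,h_i$ are continuous, and $\ell$-Lipschitz in $(x_i,u_i)$. There is a $C^1$ function $V_i(t,x,x')$ with $a|x-x'|^2\le V_i\le\ell|x-x'|^2$ whose derivative along two copies of (1), driven by the same $w_i$, satisfies
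$$\dot V_i\le-a|x-x'|^2+(y-y')^T(u-u')-\rho|y-y'|^2-\nu|u-u'|^2\tag{3}$$
for all $t,x,x',u,u'$.

The condition $\nu>0$ requires feedthrough. Section 4 shows how derivative action supplies it. We define
$$\alpha_*=\tfrac2\pi\arcsin\big(2\sqrt{\rho\nu}\big)\in(0,1).$$

A coupling may store past flows $\lambda(t)$, $t<0$, and we put $u=B\lambda$ for these times as well. The local size of the data is
$$D=\max_i\Big(|x_i(0)|+\sup_t|f_i(0,0,w_i(t))|+\sup_t|h_i(0,0,w_i(t))|+\sup_{j<0}|u_i[j]|\Big).$$

**Definition 1 (Scale-free output agreement).** A coupling achieves *scale-free output agreement* if, for every graph and all nodes satisfying Assumption 1, we have $z[j]\to0$ and
$$\max_i\Big(\sup_{t\ge0}|x_i(t)|+\|y_i\|_{\rm pk}+\|u_i\|_{\rm pk}\Big)\le CD,\tag{4}$$
where $C$ depends only on $a,\ell,\rho,\nu,T$ and the coupling.

The flows are absent from (4) because a bridge must carry the net demand of all nodes on one side of it.

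### 2.1 Necessary conditions

The obstruction already appears for scalar linear nodes $y_i=P(s)(u_i+w_i)$ and identical couplings $\lambda_k=K(s)v_k$, all initially at rest. We call $K$ *admissible* if it is a real transfer function, meromorphic in $\operatorname{Re}s>0$, and the closed loops below are well posed. By this we mean that their responses are locally square integrable and have the usual Laplace transforms for large $\operatorname{Re}s$. Delays, derivatives and fractional powers are allowed, and $K$ need not be passive.

Fix $\omega>0$. The pair $(P,K)$ has *polynomial peaks* if there is $c>0$ such that, on every complete binary tree with $n\ge3$ nodes, some sinusoids $w_i$ of frequency $\omega$ and amplitude at most one produce
$$\max_k\|z_k\|_{\rm pk}\ge c\,n^{c}.$$

**Lemma 1.** Let $P$ be real rational, let $K$ be admissible, and let
$$\mathcal E=\{\mu\in\mathbb C:(\operatorname{Re}\mu-3)^2/9+(\operatorname{Im}\mu)^2<1\}.$$
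Suppose that $P$ and $K$ are finite and nonzero at some $s_0$ with $\operatorname{Re}s_0>0$, and that $-1/(P(s_0)K(s_0))$ is a nonreal point of $\mathcal E$. Then $(P,K)$ has polynomial peaks.

**Theorem 1.** Let $P_1,P_2$ be stable, proper and real rational. Suppose that $P_1(\mathrm i\omega)$ and $P_2(\mathrm i\omega)$ are nonzero and enclose the angle $2\theta\in(0,\pi)$. Let $K$ be admissible. Suppose that in the network of two nodes $P_1$, with $w_1=\cos\omega t$ and $w_2=0$,
$$|z[j]|=O(j^{-\beta})\quad\text{for some }\beta>1-2\theta/\pi .$$
Then $(P_1,K)$ or $(P_2,K)$ has polynomial peaks.

**Corollary 1.** Let $\rho,\nu>0$, $4\rho\nu<1$ and $\beta>\alpha_*$. There are two first-order linear nodes satisfying Assumption 1 with these indices to which Theorem 1 applies with this $\beta$ and $\omega=2\pi/T$. Hence no admissible $K$ achieves scale-free output agreement at the rate $j^{-\beta}$ for all nodes with these indices.

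The proofs are in the appendix.

### 2.2 Discussion: couplings of finite order

If $K$ is rational and achieves agreement on the two-node network, the error decays exponentially. Theorem 1 then applies to any two nodes whose phases at $\omega$ differ by an angle in $(0,\pi)$, for instance $1/(s+1)$ and $1/(s+2)$.

**Example 1.** Take the inventories of [1], $P=1/s$, with a passive controller of the type proposed there and one oscillator per edge, $K=1+s/(s^2+\omega^2)$. At $s_0=\mathrm i\omega+\varepsilon e^{\mathrm i\pi/4}$,
$$-1/(PK)=2\omega\varepsilon e^{-\mathrm i\pi/4}+O(\varepsilon^2).$$
For small $\varepsilon$ this is a nonreal point of $\mathcal E$. Thus unit demands cause imbalances of size $cn^c$ between neighbours, although every one of these networks converges to agreement.

## 3 Scale-free agreement under periodic disturbances

Theorem 1 suggests an internal model whose gain at the disturbance frequencies is infinite, but less singular than a pole. For $0<\alpha<1$ define $c_l$ by
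$$(1-q)^\alpha=1-\sum_{l\ge1}c_lq^l,\qquad\text{that is,}\qquad c_1=\alpha,\quad c_{l+1}=\frac{l-\alpha}{l+1}\,c_l .$$
These numbers are positive, decreasing and sum to one. We use the coupling
$$\lambda_k(t)=\sum_{l\ge1}c_l\,\lambda_k(t-lT)+\gamma_kv_k(t),\qquad\gamma_k>0.\tag{5}$$
Each edge repeats a weighted average of its own past flows and adds a proportional correction. The transfer function is $\gamma_k(1-e^{-sT})^{-\alpha}$. The initial state is any past with $\sup_{j<0}|\lambda_k[j]|<\infty$.

**Theorem 2.** Let Assumption 1 hold and let $0<\alpha<\alpha_*$. For every graph, all gains $\gamma_k>0$ and every initial state, the closed loop (1), (2), (5) has a unique solution on $[0,\infty)$. Moreover:

1. The bound (4) holds with $C$ depending only on $a,\ell,\rho,\nu,T,\alpha$.
2. The regulator equations have a $T$-periodic solution. That is, there are periodic solutions $(x_i^*,u_i^*,y_i^*)$ of (1) with $y_1^*=\dots=y_n^*$ and $\sum_iu_i^*=0$.
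3. We have $\|\lambda\|_{\rm pk}<\infty$, $u[j]\to u^*$ and $|z[j]|=O(j^{-\alpha})$. The constants in this item may depend on the network and the data.

The constant in item 1 is independent of the number of nodes, their degrees and the gains. In particular, all gains may be equal and arbitrarily small. By Corollary 1, $\alpha_*$ cannot be replaced by a larger number.

The proof has two ingredients. A maximum principle bounds time averages of the outputs at every node. A scaling identity shows that suitably weighted increments satisfy the same network equation, so their averages are bounded too. The two bounds together control every single period.

### 3.1 The lifted equations

We regard signals as sequences indexed by $j\ge0$ and identify them with their generating functions in $q$. Multiplication by $q$ is the delay by one period. Set
$$\mathsf A=(1-q)^\alpha,\qquad \mathsf K=(1-q)^{-\alpha},\qquad \Gamma=\operatorname{diag}(\gamma_k),\qquad L=B\Gamma B^T .$$
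The coefficients of $\mathsf K$ are positive. The tails $\kappa_j=\sum_{l>j}c_l$ have generating function $(1-q)^{\alpha-1}$. Therefore
$$\kappa_j=\prod_{l=1}^j\Big(1-\frac\alpha l\Big)\le(j+1)^{-\alpha},\qquad \mathsf K\kappa=(1,1,\dots),\qquad jc_j=\alpha\kappa_{j-1}.\tag{6}$$

Multiplying (5) by $B$ gives
$$\mathsf Au=b-Ly,\qquad b[j]=\sum_{l\ge1}c_{j+l}\,u[-l].\tag{7}$$
Since $|b_i[j]|\le\kappa_jD$, it follows that
$$u=e-L\mathsf Ky,\qquad e=\mathsf Kb,\qquad\|e_i\|_{\rm pk}\le D.\tag{8}$$

Define the weighted increment by $(\mathcal Du)[0]=0$ and $(\mathcal Du)[j]=j(u[j]-u[j-1])$. Its generating function is $q\frac{d}{dq}\big((1-q)u\big)$. The product rule gives the scaling identity
$$\mathcal D\mathsf Au=\mathsf A(\mathcal Du-\alpha qu).\tag{9}$$
Because $c_l$ decreases, $|(\mathcal Db_i)[j]|\le jc_jD$ for $j\ge1$. Applying $\mathsf K\mathcal D$ to (7) and using (6), we obtain
$$\mathcal Du=e'-L\mathsf K\,\mathcal Dy,\qquad e'=\alpha qu+\mathsf K\mathcal Db,\qquad\|e_i'\|_{\rm av}\le\|u_i\|_{\rm av}+D.\tag{10}$$

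Finally, $|\arg\mathsf K(q)|<\alpha\pi/2$ for $|q|<1$. Hence, for every stacked sequence $\xi$ and every $J$,
$$\sum_{j=0}^J\langle(L\mathsf K\xi)[j],\xi[j]\rangle\ge0.\tag{11}$$
To see this, truncate $\xi$ after $J$, apply Parseval's identity on $|q|=r$, and let $r\to1$.

### 3.2 A maximum principle

Fix $\rho'\in(0,\rho)$, $\nu'\in(0,\nu)$ and $\delta\in(0,1)$ such that $2(1-\delta)\sqrt{\rho'\nu'}>\sin(\alpha\pi/2)$. This is possible because $\alpha<\alpha_*$. Then
$$\theta':=\arccos\big(2(1-\delta)\sqrt{\rho'\nu'}\big)\quad\text{satisfies}\quad\theta'+\alpha\pi/2<\pi/2.\tag{12}$$
For $u,y\in\mathcal H$ write
$$\sigma(u,y)=\langle u,y\rangle-\rho'|y|^2-\nu'|u|^2 .$$
In the rest of this section, $C$ and $c$ denote positive constants depending only on $a,\ell,\rho,\nu,T,\alpha$.

**Lemma 2.** Let $u_i,y_i,e_i$ be sequences in $\mathcal H$ of at most polynomial growth, with $u=e-L\mathsf Ky$. Suppose that, for all $i$ and $J$,
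$$\|e_i\|_{\rm av}\le E,\qquad\sum_{j=0}^J\sigma(u_i[j],y_i[j])\ge-E^2(J+1).$$
Then, for every node $i$ and every interval $I\subset\{0,\dots,N\}$ of at most $H$ integers,
$$\Big|\sum_{j\in I}y_i[j]\Big|\le CE\,H^{(1-\alpha)/2}(N+1)^{(1+\alpha)/2}.\tag{13}$$

*Proof.* Let $r=1-1/(N+2)$. We work in the $L^2$ space of functions on the circle $q=re^{\mathrm i\varphi}$, with values in the complexification of $\mathcal H$ and measure $d\varphi/2\pi$. Let $\langle\cdot,\cdot\rangle_r$ be the real part of its inner product. For sequences, $\langle u,y\rangle_r=\sum_jr^{2j}\langle u[j],y[j]\rangle$.

The identity $\sum_jr^{2j}\xi_j=(1-r^2)\sum_Jr^{2J}\sum_{j\le J}\xi_j$ turns the hypotheses into
$$\|e_i\|_r\le F,\qquad\langle u_i,y_i\rangle_r\ge\rho'\|y_i\|_r^2+\nu'\|u_i\|_r^2-F^2,\qquad F^2=E^2(N+2).\tag{14}$$

On the circle, factor $\mathsf K=|\mathsf K|R$ with $|R|=1$. Multiplication by $R$ is an isometry, and $\langle Ry,y\rangle_r\ge\cos(\alpha\pi/2)\|y\|_r^2$. So the angle between $y$ and $Ry$ is at most $\alpha\pi/2$.

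Let $o$ be a node maximizing $\langle|\mathsf K|y_i,y_i\rangle_r$. The Cauchy–Schwarz inequality for this quadratic form gives
$$\langle(L\mathsf Ky)_o,Ry_o\rangle_r=\sum_{k=\{o,i\}}\gamma_k\,\langle|\mathsf K|(y_o-y_i),y_o\rangle_r\ge0 .$$
This is the only use of the graph. It follows that
$$\langle u_o,Ry_o\rangle_r\le F\|y_o\|_r.\tag{15}$$

We claim that $\|y_o\|_r\le CF$. This is clear if $\delta(\rho'\|y_o\|_r^2+\nu'\|u_o\|_r^2)\le F^2$. Otherwise (14) gives
$$\langle u_o,y_o\rangle_r\ge(1-\delta)\big(\rho'\|y_o\|_r^2+\nu'\|u_o\|_r^2\big)>0 .$$
Then $\|y_o\|_r\le C\|u_o\|_r$, and the angle between $u_o$ and $y_o$ is at most $\theta'$. By the triangle inequality for angles,
$$\langle u_o,Ry_o\rangle_r\ge\cos(\theta'+\alpha\pi/2)\,\|u_o\|_r\|y_o\|_r .$$
With (12) and (15) this yields $\|u_o\|_r\le CF$, proving the claim.

Since $|\mathsf K|\le(N+2)^\alpha$ and $o$ is maximal, every node satisfies
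$$\langle|\mathsf K|y_i,y_i\rangle_r\le CE^2(N+1)^{1+\alpha}.\tag{16}$$

Now put $\chi(q)=\sum_{j\in I}q^{-j}$, so that $\sum_{j\in I}y_i[j]=\frac1{2\pi}\int_{-\pi}^\pi y_i(q)\chi(q)\,d\varphi$. As $r^{-N}\le3$, we have $|\chi|\le6\min(H,|1-q|^{-1})$. Also $|1-q|\ge|\varphi|/4$. Therefore
$$\int_{-\pi}^\pi|\chi|^2|1-q|^\alpha d\varphi\le36\int_{-\pi}^\pi\min(H,4/|\varphi|)^{2-\alpha}d\varphi\le CH^{1-\alpha}.$$
The Cauchy–Schwarz inequality and (16) give (13). ∎

### 3.3 Proof of Theorem 2

We use repeatedly that a strongly monotone Lipschitz map of a Hilbert space into itself is bijective, with a strongly monotone Lipschitz inverse.

*Step 1: existence.* At $x=x'$ the function $V_i$ is minimal, so $\dot V_i=0$. By (3), $h_i$ is therefore strongly monotone in $u_i$. Let $h^{-1}$ be the stacked inverse with respect to the input. On each period, (2) and (5) require $h^{-1}(x,y,w)+Ly$ to equal an $L^2$ function determined by earlier periods. The left side is strongly monotone in $y$. Hence $y$ and $u$ are Lipschitz functions of $x$ and of that known signal. This gives a unique global solution.

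*Step 2: comparison with the uncoupled node.* Let $(x_i^0,y_i^0)$ be the solution of (1) with zero input and initial state $x_i(0)$. By Gronwall's inequality, $|x_i^0|\le CD$ on $[0,T]$. The shift $x_i^0(\cdot+T)$ is also a zero-input solution, so (3) gives $|x_i^0(t+T)-x_i^0(t)|\le CDe^{-ct}$. Summing over periods, $|x_i^0(t)|+|y_i^0(t)|\le CD$ for all $t$.

The function $S=V_i(t,x_i,x_i^0)$ vanishes at $t=0$. Integrate (3) and apply Young's inequality to the terms containing $y_i^0$. Since $\rho'<\rho$ and $\nu'<\nu$, we get
$$\sum_{j=0}^J\sigma(u_i[j],y_i[j])\ge-CD^2(J+1).\tag{17}$$

Inequality (3) also gives $\dot S\le-\frac a\ell S-\frac\nu2|u_i|^2+\frac1{2\nu}|y_i-y_i^0|^2$. Hence the output controls both the state and the input:
$$\sup_{jT\le t\le(j+1)T}|x_i(t)|^2+|u_i[j]|^2\le CD^2+C\sum_{l=0}^je^{-c(j-l)}|y_i[l]|^2.\tag{18}$$

Summing (17) over the nodes and using (8) and (11), we find
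$$\sum_{j=0}^J\big(|u[j]|^2+|y[j]|^2\big)\le CnD^2(J+1).$$
Thus all sequences grow at most polynomially, and $M:=\max_i\|y_i\|_{\rm av}$ is finite. By (18), $\|u_i\|_{\rm av}\le C(D+M)$.

*Step 3: comparison with the preceding period.* Fix $i$ and write $\Delta x(t)=x_i(t)-x_i(t-T)$ for $t\ge T$, and likewise $\Delta u,\Delta y$. For $j\ge1$ let $S_j=V_i(jT,x_i(jT),x_i((j-1)T))$. Since $w_i$ is periodic, (3) yields
$$\sigma(\Delta u[j],\Delta y[j])\ge S_{j+1}-S_j+a|\Delta x[j]|^2+(\nu-\nu')|\Delta u[j]|^2 .$$
From $|\Delta\dot x|\le\ell(|\Delta x|+|\Delta u|)$ we have
$$S_j\le\ell|\Delta x(jT)|^2\le C\big(|\Delta x[j]|^2+|\Delta u[j]|^2\big).$$
Consequently $\sigma(\Delta u[j],\Delta y[j])\ge S_{j+1}-(1-c)S_j$ for some $c\in(0,1)$. Multiplying by $j^2$ and summing gives
$$\sum_{j=0}^J\sigma\big((\mathcal Du_i)[j],(\mathcal Dy_i)[j]\big)\ge\sum_{j=1}^J(cj^2-2j+1)S_j\ge-C(D+M)^2.\tag{19}$$
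For the last inequality, note that only indices $j<2/c$ contribute negatively. For these, (18) gives $S_j\le C(D+M)^2$.

*Step 4: the peak bound.* By (8) and (17), Lemma 2 applies to $(u,y)$ with $E=CD$. By (10) and (19), it applies to $(\mathcal Du,\mathcal Dy)$ with $E=C(D+M)$.

Let $0<\varepsilon\le1/2$ and $N\ge1/\varepsilon$. Put $H=\lceil\varepsilon N\rceil\le2\varepsilon N$ and $I=\{N-H+1,\dots,N\}$. Averaging the telescoping sums for $y_i[N]-y_i[j]$ over $j\in I$ gives
$$y_i[N]=\frac1H\sum_{j\in I}y_i[j]+\sum_{j\in I}\psi_j\,(\mathcal Dy_i)[j],\qquad\psi_j=\frac{j-N+H-1}{Hj}.$$
The weights $\psi_j$ increase from zero to at most $1/N$. After summation by parts, the second term is therefore a nonnegative combination of sums of $\mathcal Dy_i$ over subintervals of $I$, with total weight at most $1/N$. By (13),
$$|y_i[N]|\le CD\,\varepsilon^{-(1+\alpha)/2}+C(D+M)\,\varepsilon^{(1-\alpha)/2}.\tag{20}$$
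For $N<1/\varepsilon$ the same bound follows from (13) with $I=\{N\}$.

The right side of (20) thus bounds $\max_i\|y_i\|_{\rm pk}$, and hence also $M$. Choose $\varepsilon$ so that the coefficient of $M$ is at most $1/2$. Since $M$ is finite, $M\le CD$. Now (20) and (18) prove item 1.

*Step 5: the regulator equations.* For a periodic input $u\in\mathcal H$, inequality (3) shows that some iterate of the period map of node $i$ is a contraction. So there is a unique periodic solution, whose output we call $\Phi_i(u)\in\mathcal H$. Averaging (3) over many periods gives
$$\langle\Phi_i(u)-\Phi_i(u'),u-u'\rangle\ge\rho|\Phi_i(u)-\Phi_i(u')|^2+\nu|u-u'|^2 .$$
Thus $\Phi_i$ is strongly monotone and Lipschitz, and so is $\sum_i\Phi_i^{-1}$. Let $\bar y$ be the zero of this sum. Then $y_i^*=\bar y$ and $u_i^*=\Phi_i^{-1}(\bar y)$ prove item 2.

*Step 6: the rate.* Here $C'$ may depend on the network and the data. Let $\tilde u=u-u^*$ and $\tilde y=y-y^*$, and put $g=L^\dagger(b-\kappa u^*)$. The node components of $b-\kappa u^*$ sum to zero, so (7) and (9) give
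$$\tilde u=-L\mathsf K(\tilde y-g),\qquad \mathcal Du-\alpha q\tilde u=-L\mathsf K(\mathcal Dy-\mathcal Dg).\tag{21}$$
By (6) and $(\mathcal D\kappa)[j]=-jc_j$, we have $|g[j]|+|(\mathcal Dg)[j]|\le C'(j+1)^{-\alpha}$. Their squares therefore sum to at most $C'(J+1)^{1-\alpha}$ over $j\le J$.

By (11), the first equation in (21) gives $\sum_{j\le J}\langle\tilde u[j],\tilde y[j]-g[j]\rangle\le0$. Combining this with (3) for the pairs $(x_i,x_i^*)$ and Young's inequality, we get
$$\sum_{j=0}^J|\tilde u[j]|^2\le C'(J+1)^{1-\alpha}.$$
In the same way, the second equation in (21), together with (11), (19) and the last estimate, gives
$$\sum_{j=0}^J|(\mathcal Du)[j]|^2\le C'(J+1)^{1-\alpha}.\tag{22}$$

By Cauchy–Schwarz, the block $2^l\le j<2^{l+1}$ contributes at most $C'2^{-l\alpha/2}$ to $\sum_j|(\mathcal Du)[j]|/j$. This series converges, so $u[j]$ converges. The limit is $u^*$, because $\sum_{j\le J}|\tilde u[j]|^2=o(J)$.

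Since $\mathsf A=(1-q)^{\alpha-1}(1-q)$, equation (7) reads
$$Ly[J]=b[J]-\kappa_Ju[0]-\sum_{j=1}^J\kappa_{J-j}\frac{(\mathcal Du)[j]}{j}.$$
The first two terms are $O(J^{-\alpha})$. So is the part of the sum with $j\le J/2$, by the convergence just shown. By (22) and $\kappa_l^2\le\kappa_l$, the remaining part is at most
$$\frac2J\Big(\sum_{l\le J}\kappa_l\Big)^{1/2}\Big(\sum_{j\le J}|(\mathcal Du)[j]|^2\Big)^{1/2}\le C'J^{-\alpha}.$$
Hence $z[J]=B^TL^\dagger Ly[J]=O(J^{-\alpha})$.

Finally, $\lambda$ is the sum of the free response of (5), which is bounded as in (8), and of $-\Gamma B^T\mathsf Ky=\Gamma B^TL^\dagger(u-e)$. So $\|\lambda\|_{\rm pk}<\infty$. ∎

## 4 Output agreement for nodes without feedthrough

Consider now
$$\dot x_i=F_i(x_i,w_i)+G_iu_i,\qquad y_i=G_i^Tx_i.\tag{23}$$
We assume that $F_i$ is continuous and $\ell$-Lipschitz in $x_i$, and that
$$(x-x')^T\big(F_i(x,w)-F_i(x',w)\big)\le-a|x-x'|^2,\qquad a|u|\le|G_iu|\le\ell|u|.\tag{24}$$
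Up to a linear change of coordinates, this class contains the uniformly strict and Lipschitz versions of both families of examples in [1]: passive linear systems and gradient systems with concave potential. The nodes need not be identical, and the disturbances need not be matched.

**Proposition 1.** Let $\tau=a/\ell^2$. There is $\alpha_0>0$, depending only on $a$ and $\ell$, with the following property. For $0<\alpha<\alpha_0$, the coupling (5) with $v=-(z+\tau\dot z)$, applied to nodes (23)–(24), gives
$$\max_i\Big(\sup_t|x_i(t)|+\|u_i\|_{\rm pk}\Big)\le C\max_i\Big(|x_i(0)|+\sup_t|F_i(0,w_i(t))|+\sup_{j<0}|u_i[j]|\Big),$$
where $C$ depends only on $a,\ell,T,\alpha$. On each network, $|z(t)|=O(t^{-\alpha})$.

*Proof.* Use the output $\hat y_i=y_i+\tau\dot y_i=G_i^T(x_i+\tau F_i+\tau G_iu_i)$. Let $\Delta$ denote differences between two copies of the node, and take $V_i=\frac12|\Delta x|^2$. Then
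$$\begin{aligned}\dot V_i&\le-a|\Delta x|^2+\tau\ell|\Delta x||G_i\Delta u|-\tau|G_i\Delta u|^2+\Delta\hat y^T\Delta u\\&\le-\tfrac a2|\Delta x|^2-\tfrac{\tau a^2}2|\Delta u|^2+\Delta\hat y^T\Delta u .\end{aligned}$$
Since $\hat y_i$ is Lipschitz in $(x_i,u_i)$, half of the two negative terms dominates $\rho|\Delta\hat y|^2$ for some $\rho>0$. Thus Assumption 1 holds with constants depending only on $a,\ell$, and Theorem 2 applies. The pointwise rate follows by integrating the stable equation $\tau\dot z+z=B^T\hat y$. ∎

## 5 Relation to known results

### 5.1 Passive internal models

The results of [1, 2] allow lossless nodes and nonperiodic exosystems, which Theorem 2 does not. They assume a solution of the regulator equations and a passive finite-dimensional generator for it, and their estimates concern total energy.

For $\alpha=1$, (5) is the repetitive controller of Hara et al. [6], whose nonlinear dissipativity analysis appears in [7]. Weighted averages over finitely many periods have been used for robustness to an uncertain period [8]. Trading the slope of the loop gain for phase margin through a fractional power goes back to Bode [9]. Here this trade is forced by the size of the network.

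### 5.2 Bounds independent of the network

The amplification in Lemma 1 is a relative of string instability [10]. On a tree, signals that depend only on the depth see an asymmetric chain, although the graph is undirected. The ellipse $\mathcal E$ is the classical region of bounded spherical functions on a homogeneous tree [11].

Besselink and Knorn [12] derive size-independent peak bounds from local input-to-state stability conditions, which an undamped internal model does not satisfy. Size-independent bounds are also known for platoons with integral action and reference information [13], for formations of identical integrator agents [14], and for chains of identical masses [15]. We know of no earlier result that combines such a bound with exact agreement of heterogeneous nonlinear nodes under time-varying disturbances, using only relative measurements on an arbitrary graph.

The choice of a maximizing node in Lemma 2 is a discrete, Hilbert-valued form of Kato's inequality [16]. The addition of angles is in the spirit of the singular angle of Chen, Zhao and Khong [17]. Testing with a phase-rotated signal resembles a device of Kaplan [18] for parabolic equations.

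## 6 Time-varying distribution control

Consider inventories with losses,
$$\dot x_i=-g_i(x_i)+(B\lambda)_i+w_i,\qquad y_i=x_i .$$
The supplies $w_i$ are $T$-periodic. The loss functions are unknown, vanish at zero, and have slopes in a common compact subinterval of $(0,\infty)$. These nodes satisfy (23)–(24).

Given the transport cost $\sum_kQ_k\lambda_k^2$ with $Q_k>0$, use the coupling of Proposition 1 with $\gamma_k=1/Q_k$, started from rest. The levels become balanced and never exceed
$$C\max_i\big(|x_i(0)|+\sup_t|w_i(t)|\big),$$
whatever the network.

The routing is also optimal. By (5), $\Gamma^{-1}\lambda(t)$ lies in the range of $B^T$ for almost every $t$. This is the optimality condition for minimizing the cost among all flows with the same net inflows $B\lambda(t)$. Thus $\lambda=\Gamma B^TL^\dagger u$. By Theorem 2, $\lambda[j]$ converges to $\Gamma B^TL^\dagger u^*$, the cheapest periodic flow that maintains the balance.

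## 7 Conclusions

Passivity guarantees convergence on every graph, but it does not keep transients from concentrating in large networks. For periodic disturbances and nodes satisfying Assumption 1, an internal model of fractional order removes this effect. The price is algebraic convergence and unbounded memory. For identical linear time-invariant couplings, the supremum of the attainable convergence exponents is exactly $\frac2\pi\arcsin(2\sqrt{\rho\nu})$.

We have not settled the endpoint $\alpha=\alpha_*$ or disturbances with incommensurate frequencies. The lower bound does not cover nonlinear or time-varying couplings, or couplings tuned to the individual graph.

## Appendix

### Proof of Lemma 1

Let $\mu=-1/(P(s_0)K(s_0))$. The polynomial $2\zeta^2-(3-\mu)\zeta+1$ has a root $e^{\mathrm i\varphi}$ only if $\mu=3-3\cos\varphi-\mathrm i\sin\varphi$, which lies on $\partial\mathcal E$. For $\mu=3$ both roots have modulus $2^{-1/2}$. Since $\mathcal E$ is connected, both roots lie in the open unit disc for every $\mu\in\mathcal E$. Hence the sequence
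$$\phi_0=1,\qquad\phi_1=1-\mu/2,\qquad2\phi_{l+1}=(3-\mu)\phi_l-\phi_{l-1}$$
satisfies $|\phi_l|\le C\vartheta^l$ for some $\vartheta\in(0,1)$.

On the complete binary tree of depth $N\ge1$, assign $\phi_l$ to the nodes at depth $l$. With $L=BB^T$, the vector $d=(\mu I-L)\phi$ vanishes except at the leaves, where it is $O(\vartheta^N)$. The response to $w=de^{\mathrm i\omega t}$ has the transform
$$\hat y(s)=P(I+PKL)^{-1}d/(s-\mathrm i\omega).$$
Since $\mu$ is nonreal, this expression is regular at $s_0$, where it equals $P(s_0)\mu\phi/(s_0-\mathrm i\omega)$. On an edge $k$ at the root, its relative value is
$$\pm\frac{P(s_0)\mu^2}{2(s_0-\mathrm i\omega)},$$
which is nonzero and independent of $N$.

If $\|z_k\|_{\rm pk}$ is finite, the transform of $z_k$ is analytic in $\operatorname{Re}s>0$. It agrees there with the formula above, by the identity theorem, and $|\hat z_k(s_0)|\le C\|z_k\|_{\rm pk}$. In either case $\|z_k\|_{\rm pk}$ is bounded below independently of $N$.

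Rescale $d$ to have maximal entry of modulus one. The real or the imaginary part of $w$ then produces a peak of at least $c\vartheta^{-N}$. Since $n=2^{N+1}-1$, the lemma follows. ∎

### Proof of Theorem 1

We may assume $\beta<1$. In the two-node network,
$$\hat z(s)=\pm\frac{P_1}{1+2P_1K}\cdot\frac{s}{s^2+\omega^2}.$$
The assumed rate gives $|\hat z(\mathrm i\omega+\varepsilon)|\le C\varepsilon^{\beta-1}$. Since $P_1(\mathrm i\omega)\ne0$, for small $\varepsilon>0$ we obtain
$$|K(\mathrm i\omega+\varepsilon)|\ge c\,\varepsilon^{-\beta}.\tag{25}$$

In particular, the meromorphic functions $\mu_l=-1/(P_lK)$, $l=1,2$, are nonconstant. If one of them takes a value in $\mathcal E$ in the right half-plane, the open mapping theorem provides a point $s_0$ as in Lemma 1, and we are done. Suppose therefore that both omit $\mathcal E$.

Write the arguments of $P_1(\mathrm i\omega)$ and $P_2(\mathrm i\omega)$ as $\psi\pm\theta$. Choose $\delta>0$ so small that
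$$2\theta+4\delta<\pi,\qquad\alpha':=1-2\theta/\pi+4\delta/\pi<\beta .$$
Let $\Omega$ be an open right half-disc centred at $\mathrm i\omega$ on which each $P_l$ is bounded away from zero and its argument differs from that of $P_l(\mathrm i\omega)$ by less than $\delta$.

The ellipse contains all sufficiently small $\mu\ne0$ with $|\arg\mu|\le\pi/2-\delta$. So there is $R_0$ such that $s\in\Omega$ and $R_0\le|K(s)|<\infty$ imply $|\arg(P_lK)|<\pi/2+\delta$ for both $l$. Intersecting these two conditions, and using $2\theta+4\delta<\pi$, gives
$$|\arg(e^{\mathrm i\psi}K(s))|<\pi/2-\theta+2\delta=\alpha'\pi/2 .$$
It follows that $K$ has no pole in $\Omega$, since near a pole it would take all large values. It also follows that
$$F=e^{\mathrm i\psi}K+R_0/\sin(\alpha'\pi/2)$$
maps $\Omega$ into the sector $|\arg F|<\alpha'\pi/2$. Hence $F^{1/\alpha'}$ is analytic with positive real part.

An analytic function $G$ with positive real part on the unit disc satisfies $|G(\zeta)|\le|G(0)|\frac{1+|\zeta|}{1-|\zeta|}$. Apply this on a disc in $\Omega$ tangent to the imaginary axis at $\mathrm i\omega$. We get $|K(\mathrm i\omega+\varepsilon)|\le C\varepsilon^{-\alpha'}$, contradicting (25). ∎

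### Proof of Corollary 1

Put $c_0=1/(2\rho)$ and $r_0=c_0\sqrt{1-4\rho\nu}$. Then
$$yu-\rho y^2-\nu u^2=\rho\big(r_0^2u^2-(y-c_0u)^2\big).$$
For $b>0$ and $0<r<r_0$, consider
$$\dot x=-bx+\sqrt{2b}\,u,\qquad y=c_0u\pm r\eta,\qquad\eta=\sqrt{2b}\,x-u,$$
with the disturbance added to the input. Along differences of solutions, $\frac d{dt}x^2=u^2-\eta^2$. For $r<r_1<r_0$, the storage $V=\rho r_1^2x^2$ therefore satisfies
$$\dot V-(yu-\rho y^2-\nu u^2)=-\rho(r_0^2-r_1^2)u^2-\rho(r_1^2-r^2)\eta^2\le-ax^2$$
for some $a>0$. So Assumption 1 holds.

The transfer functions are $c_0\pm r(b-s)/(b+s)$. As $b$ and the sign vary, their values at $\mathrm i\omega$ cover all nonreal points of the circle with centre $c_0$ and radius $r$. Choose $P_1,P_2$ at the two points where tangents from the origin touch this circle. Then $\theta=\arcsin(r/c_0)$. As $r\to r_0$, the number $1-2\theta/\pi$ tends to $\alpha_*$. It is smaller than $\beta$ for $r$ close to $r_0$, and Theorem 1 applies. ∎
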